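\documentclass{siamltex}

\usepackage{amssymb}
\usepackage{amsmath}

\newtheorem{assumption}{Assumption}
\newtheorem{remark}{Remark}

\newcommand{\RE}{\mathbb{R}}
\newcommand{\LG}{L\mathbb{G}}
\newcommand{\rd}{\mathrm{d}}
\newcommand{\cO}{\mathcal{O}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\ex}{\mathrm{e}}
\newcommand{\bs}{{\bar{s}}}

\title{Splitting Models of Order Four and Higher for \\ Implicit Port-Hamiltonian Systems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
A sampled-data model of a port-Hamiltonian system with holonomic constraints can be built from one unconstrained step and two constraint impulses. If the step has order $s$, the model has order $\min(s,2)$. We raise this to $\min(s,4)$, with the same single step, by inserting a symplectic corrector that involves neither the potential nor the input. If the unconstrained system is extended by $m$ integrators of the constraint violation and $s\ge 2m+1$, the order becomes $\min(s,2m+4)$. The models satisfy the position and velocity constraints exactly. They inherit from the unconstrained step its symmetry and, in the sense of backward error analysis, its port-Hamiltonian structure. The results hold for smooth systems with independent constraints and positive definite momentum Hessian, under zero-order hold with a small sampling period. The order $2m+4$ is optimal among correctors that fix the constrained phase space pointwise. Order four is also optimal among regular symplectic schemes that join any number of exact forward unconstrained steps in a way that does not depend on the potential.
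\end{abstract}

\begin{keywords}
port-Hamiltonian systems, holonomic constraints, symplectic integration, sampled-data systems, order barriers
\end{keywords}

\pagestyle{myheadings}
\thispagestyle{plain}
\markboth{Splitting Models of Order Four and Higher}{Splitting Models of Order Four and Higher}

\section{Introduction}

In Cartesian coordinates, a mechanism is a collection of simple bodies tied together by holonomic constraints. Adding actuators and their conjugate outputs gives an \emph{implicit} port-Hamiltonian (PH) system. Without the constraints, the motion is often easy to compute to high accuracy, or even exactly. It is therefore natural to build a discrete-time model of the mechanism from a discrete-time model of its free parts.

Casta\~nos, Michalska, Gromov and Hayward~\cite{cmgh} did so by extending to systems with ports a construction of Reich~\cite{reich}, which in turn generalizes RATTLE~\cite{andersen,ls}. An unconstrained step of order $s$ is placed between two impulses of the constraint force. The main theorem of~\cite{cmgh} states that the resulting model satisfies the constraints, inherits symmetry and the PH structure, and has order $\min(s,2)$. Its storage and output functions are accurate to that same order. Any accuracy of the free step beyond order two is thus lost, even when the free motion is known exactly.

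Constrained symplectic methods of high order are known. They compose several constrained steps, some backward in time, or use special Runge--Kutta or Galerkin formulas, or insert an explicit expression for the constraint force into the equations (see \S\ref{sec:known}). The question addressed here is how much accuracy can be obtained from \emph{one} step of an \emph{arbitrary} unconstrained method.

\subsection*{Contribution}

We work with smooth data under the two assumptions of~\cite{cmgh}, recalled in \S\ref{sec:pH}. The main ingredient is a corrector generated by the kinetic energy of the motion normal to the constraints. Applying it for the time $-h/6$ before and after the unconstrained step, where $h$ is the sampling period, turns the order $\min(s,2)$ into $\min(s,4)$. The other conclusions of the theorem of~\cite{cmgh} are retained.

This is the case $m=0$ of Theorem~\ref{thm:main}. In general, the unconstrained step is applied to the system extended by $m$ integrators, and the corrector is applied for the time $-h/((m+2)(m+3))$. For $s\ge2m+1$ the order is $\min(s,2m+4)$, so every order $s$ is kept for a suitable $m$. With $\sigma=m+2$ vectors of multipliers per step, the model reaches order $2\sigma$, while the Lobatto and Gauss--Lobatto methods~\cite{jay96,jay07} reach $2\sigma-2$. Theorems~\ref{thm:sharp} and~\ref{thm:forward} show that the orders $2m+4$ and four cannot be exceeded within two classes of schemes specified there. To our knowledge, the corrector, the order theorem and the two barriers are new.

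\subsection*{Paper structure}

Section~\ref{sec:pH} fixes the setting and studies the normal energy. Section~\ref{sec:auto} recalls the relevant notions of numerical integration and discusses earlier work. The models are constructed and analyzed in \S\ref{sec:main}, which ends with the order barriers and an example solved in closed form.

\section{Implicit port-Hamiltonian systems and their normal energy} \label{sec:pH}

All data are of class $C^\infty$, and all $\cO$-estimates are uniform on compact sets of the remaining variables. Repeated indices $a,b,c$ are summed from $1$ to $k$.

\subsection{The phase space}

Write $x=(r,p)\in T^*\RE^n$ and $\omega=\sum_i\rd r_i\wedge\rd p_i$. The Hamiltonian vector field of a function $F$ is $D_F=\nabla_pF\cdot\partial_r-\nabla_rF\cdot\partial_p$. We are given a Hamiltonian $H$ and a constraint map $g:\RE^n\to\RE^k$ with Jacobian $G$.

\begin{assumption} \label{ass:rank}
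$G(r)$ has rank $k$ whenever $g(r)=0$.
\end{assumption}

\begin{assumption} \label{ass:convex}
$\nabla_p^2H$ is everywhere positive definite.
\end{assumption}

Put $f=G\nabla_pH$ and $B=G\,\nabla^2_pH\,G^\top$. The matrix $B$ is positive definite near $\{g=0\}$, and
\begin{equation} \label{eq:brackets}
 D_Hg=f,\qquad D_{g^a}g^b=0,\qquad D_{f^a}g^b=-D_{g^a}f^b=B^{ab}.
\end{equation}
Hence the phase space $\LG=\{g=0,\ f=0\}$ is a symplectic submanifold of codimension $2k$.

\subsection{Equations of motion and ports}

An input $u\in\RE^d$ acts through a matrix $U(r)$. The unconstrained and the constrained vector fields are
\begin{equation} \label{eq:fields}
 X_{H,u}=D_H+(U(r)u)\cdot\partial_p,\qquad X_{H,u,g}=X_{H,u}+\lambda_aD_{g^a},
\end{equation}
where $\lambda=B^{-1}X_{H,u}f$. By~\eqref{eq:brackets}, $X_{H,u,g}$ is tangent to $\LG$. We denote its flow on $\LG$, for constant $u$, by $\phi_t$. This field is affine in $u$, and for $u=0$ it is the Hamiltonian vector field of $H|_{\LG}$. On $\LG$ it satisfies the power balance
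\begin{equation} \label{eq:power}
 X_{H,u,g}H=u\cdot y,\qquad y=U^\top\nabla_pH .
\end{equation}

\subsection{The normal energy}

Near $\LG$ define
\begin{equation} \label{eq:K}
 K=\tfrac12f^\top B^{-1}f .
\end{equation}
For a kinetic energy quadratic in $p$, this is the kinetic energy of the velocity component normal to the level sets of $g$. In all cases, $K$ does not involve $U$ and does not change when a potential $V(r)$ is added to $H$.

The next lemma shows that $K$ accounts for the leading effect of the normal velocity on the tangential motion.

\begin{lemma} \label{lem:coord}
Near each point of $\LG$ there are coordinates $(w,g,f)$ such that $D_{g^a}w=0$ for all $a$, and
\begin{align}
 D_Kw&=Q(w)[f]+\cO(|f||g|+|f|^3), \label{eq:DKw}\\
 X_{H,u}w&=A_0(w)+A_1(w)g+Q(w)[f]+\cO(|g|^2+|f||g|+|f|^3). \label{eq:Xw}
\end{align}
Here $Q(w)[\cdot]$ is the same vector-valued quadratic form in both lines, $A_0$ and $A_1$ also depend on $u$, and $\dot w=A_0(w)$ is the constrained system. Moreover, $D_Kg=f+\cO(|f|^2)$.
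\end{lemma}

\begin{proof}
By~\eqref{eq:brackets}, we can add to $D_{f^a}$ a combination of the $D_{g^b}$ to obtain a field $E_a$ with $E_af=0$ and $E_ag^b=B^{ab}$. Extend local coordinates of $\LG$ to functions $\hat w$ on $\{f=0\}$, and set $w=\hat w-(B^{-1}g)_aE_a\hat w$ there. Then $E_aw=0$ on $\LG$. The fields $D_{g^a}$ commute and are transversal to $\{f=0\}$, so $w$ can be extended to be constant along their orbits. This gives coordinates $(w,g,f)$ with
\begin{equation} \label{eq:adapted}
 D_{g^a}=-B^{ab}\frac{\partial}{\partial f^b},\qquad D_{f^a}w=0\ \text{ on }\LG .
\end{equation}

Let $\rho=\rho_{bc}f^bf^c$ be any quadratic form in $f$ with smooth symmetric coefficients. Then
\[
 D_\rho w=2\rho_{bc}f^bD_{f^c}w+f^bf^cD_{\rho_{bc}}w .
\]
Since $D_{f^c}w$ vanishes on $\LG$, this is a quadratic form in $f$ with coefficients depending only on $w$, up to $\cO(|f||g|+|f|^3)$. The choice $\rho=K$ defines $Q$ and proves~\eqref{eq:DKw}.

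Next, \eqref{eq:brackets} gives $D_Kg^a=f^a+\frac12f^bf^cD_{(B^{-1})_{bc}}g^a$. This proves the last assertion. It also shows that $\rho^a:=D_{H-K}g^a$ is a quadratic form in $f$ with smooth coefficients.

Let $Y=X_{H,u}-D_K$. The field $(U(r)u)\cdot\partial_p$ commutes with $D_{g^a}$. Up to sign, the bracket of two Hamiltonian fields is the Hamiltonian field of their Poisson bracket. Therefore
\[
 D_{g^a}(Yw)=[D_{g^a},Y]w=\pm D_{\rho^a}w=\cO(|f|^2+|f||g|).
\]
Using~\eqref{eq:adapted} and integrating with respect to $f$, we find
\[
 (Yw)(w,g,f)=(Yw)(w,g,0)+\cO(|f|^3+|f|^2|g|).
\]
Expanding in $g$ and adding~\eqref{eq:DKw} yields~\eqref{eq:Xw}. Finally, $X_{H,u,g}w=X_{H,u}w=A_0(w)$ on $\LG$.
\end{proof}

\subsubsection*{Example: A planar pendulum}

Take $n=2$, $g=(|r|^2-1)/2$, $H=|p|^2/2+\bar g r_2$ and $U=(-r_2,r_1)^\top$, so that $\bar g$ is the gravity and $u$ is a torque. Then $f=r\cdot p$ and $B=|r|^2$. In polar coordinates, $K=p_\varrho^2/2$, where $p_\varrho$ is the momentum conjugate to the radius $\varrho$. The flow of $D_K$ replaces $\varrho$ by $\varrho+tp_\varrho$. It leaves $p_\varrho$, the angle and the angular momentum unchanged.

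\section{Sampled-data models for constrained systems} \label{sec:auto}

\subsection{Order, symmetry and symplecticity}

Under zero-order hold, $u$ is constant during a step, and we often omit it from the notation. A \emph{method} is a map $\psi_h$, smooth in the state, in $u$ and in $h$, that is defined on any given compact set for small $|h|$. It has \emph{order} $s$ if it differs from the exact flow by $\cO(h^{s+1})$. It is \emph{symmetric} if $\psi_{-h}=\psi_h^{-1}$, and \emph{symplectic} if it preserves $\omega$. It is \emph{exact symplectic} if it preserves $\oint p\cdot\rd r$ along closed curves. By Stokes' theorem, the last property implies symplecticity, and the two are equivalent on a ball. See~\cite{hlw} for background.

We shall use repeatedly that a smooth function which is $\cO(h^j)$ is $h^j$ times a smooth function.

\subsection{The second-order splitting method}

For $\nu\in\RE^k$, the \emph{impulse}
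\[
 \Phi_\nu(r,p)=(r,\,p-G(r)^\top\nu)
\]
is the time-one flow of $\nu_aD_{g^a}$. It changes neither $g$ nor the coordinates $w$ of Lemma~\ref{lem:coord}. Given a method $\psi_h$ for $X_{H,u}$, the model of~\cite{reich,cmgh} is
\begin{equation} \label{eq:old}
 \Phi_\mu\circ\psi_h\circ\Phi_\nu ,
\end{equation}
with $\nu$ and $\mu$ chosen so that the result lies in $\LG$. We have absorbed a factor $h/2$ into the multipliers. The geometry of this construction is studied in~\cite{mmvw}.

\subsection{Known methods of higher order} \label{sec:known}

Reich~\cite{reich} raises the order by composition~\cite{yoshida}. Order four is then reached with three steps~\eqref{eq:old}, one of them backward, each with its own constraint equations. Jay's Lobatto IIIA--IIIB~\cite{jay96} and Gauss--Lobatto~\cite{jay07} methods are symplectic and have order $2\sigma-2$ with $\sigma$ vectors of multipliers. Related Galerkin methods appear in~\cite{wol}. These families prescribe how the free motion is discretized.

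One can also eliminate the multipliers first. This underlies the unconstrained formulations of~\cite{lr} and the construction of~\cite{patrick}. The latter converts any method for the eliminated equations into a variational integrator of the same order, using the derivatives of that method. The surrogate Lagrangians of~\cite{dlt}, which are close to the modifying integrators of~\cite{chv}, gain order by changing the system to be integrated. Symmetric multistep methods are another option~\cite{chl}. For PH systems, see~\cite{kl} on collocation, \cite{lkb} on constrained multibody models and~\cite{monch} on energy-consistent splitting.

The construction below draws on several existing ideas. Imposing constraints through integrals over a step, with multipliers that are constant or polynomial in time, is familiar from Galerkin methods and from the energy-conserving methods of~\cite{bgiw,abfi}. Position corrections generated by the velocity constraint occur in Gear--Gupta--Leimkuhler formulations; see~\cite{kbs}. Canceling a sign-definite error term by an additional Hamiltonian flow is the idea behind force-gradient splitting~\cite{suzuki,chin97}.

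\section{A corrected splitting method for implicit port-Hamiltonian systems} \label{sec:main}

\subsection{The method}

Let the \emph{corrector} $\chi_t$ be either the time-$t$ flow of $D_K$ or one step of size $t$ of the implicit midpoint rule for $D_K$. The simplest of the new models is
\begin{equation} \label{eq:four}
 \Psi_h=\Phi_\mu\circ\chi_{-h/6}\circ\psi_h\circ\chi_{-h/6}\circ\Phi_\nu ,
\end{equation}
where $\psi_h$ is the same as in~\eqref{eq:old}, and $\nu,\mu$ are again fixed by the constraints. The two correctors have the same sign, so they do not amount to a change of coordinates.

For the general model, fix $m\ge0$. Introduce positions $z_1,\dots,z_m\in\RE^k$ and conjugate momenta $\ell_1,\dots,\ell_m\in\RE^k$, and set $z_0:=g(r)$ and $\ell_{m+1}:=0$. The \emph{extended system} is the unconstrained PH system with Hamiltonian $H+\sum_{j=1}^m\ell_j\cdot z_{j-1}$ and the same input force:
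\begin{equation} \label{eq:ext}
 \dot x=X_{H,u}+(\ell_1)_aD_{g^a},\qquad \dot z_j=z_{j-1},\qquad \dot\ell_j=-\ell_{j+1}\qquad(1\le j\le m).
\end{equation}
Thus the $z_j$ are iterated integrals of the constraint violation, and $\ell_1(t)$ is a polynomial of degree less than $m$. For $m=0$ the system is just $X_{H,u}$.

Let $\psi_h$ be a method for~\eqref{eq:ext} and let $\theta\in\RE$. Given $x\in\LG$, define $\Psi_h(x)=x'$ by
\begin{equation} \label{eq:method}
 \begin{aligned}
  x^-&=\chi_{-\theta h}(\Phi_\nu(x)),\\
  (x^+,0,\ell')&=\psi_h(x^-,0,\ell),\\
  x'&=\Phi_\mu(\chi_{-\theta h}(x^+))\in\LG .
 \end{aligned}
\end{equation}
The unknown multipliers are the $m+2$ vectors $\nu,\ell_1,\dots,\ell_m,\mu$. The conditions on them are that $z$ return to zero and that $g(x')=f(x')=0$. The distinguished value of $\theta$ is
\[
 \theta_m=\frac1{(m+2)(m+3)} .
\]
For $m=0$, the values $\theta=0$ and $\theta=\theta_0$ give~\eqref{eq:old} and~\eqref{eq:four}, respectively.

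To single out the relevant solution, let $\ell_j^*=(-X_{H,u,g})^{j-1}\lambda$. These are the signed time derivatives of the true multiplier. A solution of~\eqref{eq:method} is \emph{$C$-admissible} if
\begin{equation} \label{eq:adm}
 |\nu|,\,|\mu|\le C|h|^{m+1},\qquad |\ell_j-\ell_j^*(x)|\le C|h|^{m+1-j}\quad(1\le j\le m).
\end{equation}
The functions $\ell_j^*$ do not enter the equations of the method.

\subsection{Auxiliary results}

We need one lemma on the corrector, one on polynomials, and one on the extended system.

\begin{lemma} \label{lem:chi}
The corrector fixes every point with $f=0$, satisfies $\chi_{-t}=\chi_t^{-1}$, and is exact symplectic. In the coordinates of Lemma~\ref{lem:coord},
\begin{align*}
 f\circ\chi_t&=f+\cO(|t||f|),\\
 g\circ\chi_t&=g+tf+\cO\big(|t||f|(|t|+|f|)\big),\\
 w\circ\chi_t&=w+tQ(w)[f]+\cO\big(|t||f|(|g|+|f|^2+|t||f|)\big).
\end{align*}
\end{lemma}

\begin{proof}
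The field $D_K$ vanishes where $f=0$, and both the flow and the midpoint rule are symmetric. Hamiltonian flows are exact symplectic. For a midpoint step from $(r,p)$ to $(r',p')$, with midpoint $(\bar r,\bar p)$, we have
\[
 p'\cdot\rd r'-p\cdot\rd r=\rd\big(\bar p\cdot(r'-r)-tK(\bar r,\bar p)\big),
\]
so it is exact symplectic as well.

The smooth function $\chi_t(x)-x$ vanishes for $t=0$ and for $f=0$. It is therefore $\cO(|t||f|)$, which gives the first estimate. For a smooth scalar function $F$,
\[
 F(\chi_t(x))-F(x)=t\,(D_KF)(\hat x)+\cO(|t|^3|f|^3)
\]
at some point $\hat x=x+\cO(|t||f|)$. For the flow this is the mean value theorem, and for the midpoint rule it is Taylor's formula about the midpoint. Apply it to each component of $g$ and $w$, and use Lemma~\ref{lem:coord}.
\end{proof}

Let $P_j$ be the Legendre polynomial of degree $j$ on $[0,1]$, normalized by $P_j(1)=1$. Recall that $P_j'(1)=j(j+1)$ and $P_j(1-\tau)=(-1)^jP_j(\tau)$.

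\begin{lemma} \label{lem:leg}
Let $\theta\in\{0,\theta_m\}$, and let $\delta$ be an $\RE^k$-valued polynomial with
\begin{equation} \label{eq:bvp}
 \delta(0)+\theta\delta'(0)=0,\quad \delta(1)-\theta\delta'(1)=0,\quad \int_0^1\tau^j\delta\,\rd\tau=0\quad(0\le j<m).
\end{equation}
If $\deg\delta\le m+1$, then $\delta=0$. If $\deg\delta\le m+2$ and $\theta=\theta_m$, then $\delta=\gamma P_{m+2}$ with $\gamma\in\RE^k$, and every quadratic form $Q$ satisfies
\begin{equation} \label{eq:cancel}
 \int_0^1Q[\delta']\,\rd\tau=\theta\big(Q[\delta'(0)]+Q[\delta'(1)]\big).
\end{equation}
\end{lemma}

\begin{proof}
On $P_j$, the two boundary expressions take the values $(-1)^j\kappa_j$ and $\kappa_j$, where $\kappa_j=1-\theta j(j+1)$. The moment conditions give $\delta=\gamma_0P_m+\gamma_1P_{m+1}+\gamma P_{m+2}$. In both cases of the lemma, $\kappa_{m+2}\gamma=0$. Hence $\kappa_m\gamma_0\pm\kappa_{m+1}\gamma_1=0$. Since $\kappa_m,\kappa_{m+1}>0$, we get $\gamma_0=\gamma_1=0$.

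The polynomial $P=P_{m+2}$ is orthogonal to $P''$, so
\[
 \int_0^1P'^2\,\rd\tau=[PP']_0^1=\frac2{\theta_m}=\theta_m\big(P'(0)^2+P'(1)^2\big).
\]
Multiplying by $Q[\gamma]$ proves~\eqref{eq:cancel}.
\end{proof}

Guided by~\eqref{eq:adm}, we introduce scaled unknowns $v=(v_0,\dots,v_m)$, ranging in a bounded set:
\begin{equation} \label{eq:scale}
 \nu=h^{m+1}v_0,\qquad \ell_j=\ell_j^*(x)+h^{m+1-j}v_j .
\end{equation}
Let $(x(t),z(t),\ell(t))$ be the \emph{exact} solution of~\eqref{eq:ext} starting at $(x^-,0,\ell)$, with $x^-$ as in~\eqref{eq:method}. No condition is imposed at $t=h$ yet. Note that
\begin{equation} \label{eq:z}
 z_j(h)=\int_0^h\frac{(h-t)^{j-1}}{(j-1)!}\,g(x(t))\,\rd t .
\end{equation}
Below, $B$ and $Q$ without argument are evaluated at $x$, and smoothness includes the dependence on $(x,u)$.

\begin{lemma} \label{lem:flight}
\begin{romannum}
\item The function $\delta(\tau)=h^{-m-2}g(x(\tau h))$ is smooth in $(\tau,v,h)$, including at $h=0$, and $\delta'(\tau)=h^{-m-1}f(x(\tau h))$. Its value at $h=0$ is the polynomial $\delta_0$ determined by
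\begin{equation} \label{eq:delta0}
 \begin{gathered}
 \delta_0''=B\Big(c\,\tau^m-\sum_{j=1}^mv_j\frac{(-\tau)^{j-1}}{(j-1)!}\Big),\\
 \delta_0'(0)=-Bv_0,\qquad \delta_0(0)+\theta\delta_0'(0)=0,
 \end{gathered}
\end{equation}
where $c\in\RE^k$ does not depend on $v$.
\item There are smooth matrices $W_1(h),\dots,W_{m+1}(h)$, independent of $v$, and a smooth function $S$ such that
\begin{equation} \label{eq:error}
 w\big(\chi_{-\theta h}(x(h))\big)-w(\phi_h(x))=\sum_{j=1}^mW_j(h)z_j(h)+h^{2m+3}S(v,h)
\end{equation}
and
\begin{multline} \label{eq:S0}
 S(v,0)=W_{m+1}(0)\int_0^1\frac{(1-\tau)^m}{m!}\,\delta_0\,\rd\tau\\
 +\int_0^1Q[\delta_0']\,\rd\tau-\theta\big(Q[\delta_0'(0)]+Q[\delta_0'(1)]\big).
\end{multline}
\end{romannum}
\end{lemma}

\begin{proof}
Throughout, $t$ lies between $0$ and $h$. Put $\lambda^*(t)=\lambda(\phi_t(x))$, and let $c$ be the coefficient of $t^m$ in its Taylor series. By~\eqref{eq:scale},
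\begin{equation} \label{eq:lam}
 \lambda^*(\tau h)-\ell_1(\tau h)=h^m\Big(c\,\tau^m-\sum_{j=1}^mv_j\frac{(-\tau)^{j-1}}{(j-1)!}\Big)+\cO(h^{m+1}).
\end{equation}
After the first impulse, $g=0$ and $f=-h^{m+1}Bv_0+\cO(h^{2m+2})$. Lemma~\ref{lem:chi} then gives $x^--x=\cO(h^{m+1})$ and
\[
 f(x^-)=-h^{m+1}Bv_0+\cO(h^{m+2}),\qquad g(x^-)=-\theta hf(x^-)+\cO(h^{m+3}).
\]
The curve $\phi_t(x)$ solves the first equation of~\eqref{eq:ext} with $\lambda^*$ in place of $\ell_1$. By Gronwall's inequality, $x(t)-\phi_t(x)=\cO(h^{m+1})$. Along $x(t)$ we therefore have $\dot g=f$ and
\[
 \dot f=B(x(t))\big(\lambda(x(t))-\ell_1(t)\big)=B\big(\lambda^*(t)-\ell_1(t)\big)+\cO(h^{m+1}).
\]
Inserting~\eqref{eq:lam} and integrating twice proves (i).

In particular, $f=\cO(h^{m+1})$ and $g=\cO(h^{m+2})$ along $x(t)$. By Lemma~\ref{lem:chi}, the first and the second corrector change $w$ by
\begin{equation} \label{eq:jumps}
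 -\theta h^{2m+3}Q[\delta_0'(\tau)]+\cO(h^{2m+4}),
\end{equation}
with $\tau=0$ and $\tau=1$, respectively.

Put $w^*(t)=w(\phi_t(x))$ and $e(t)=w(x(t))-w^*(t)$. The impulse does not change $w$, so $e(0)$ is given by~\eqref{eq:jumps} with $\tau=0$. From~\eqref{eq:Xw} and Gronwall's inequality, $e=\cO(h^{m+3})$. A second use of~\eqref{eq:Xw} now gives
\[
 \dot e=A_0'(w^*)e+A_1(w^*)\,g(x(t))+h^{2m+2}Q[\delta_0'(t/h)]+\cO(h^{2m+3}).
\]
Let $T(h,t)=I+\cO(h)$ be the transition matrix of $\dot e=A_0'(w^*)e$. By variation of constants,
\[
 e(h)=e(0)+\int_0^hT(h,t)A_1(w^*(t))\,g(x(t))\,\rd t+h^{2m+3}\int_0^1Q[\delta_0']\,\rd\tau+\cO(h^{2m+4}).
\]
Define the $W_j$ by the Taylor expansion about $t=h$,
\[
 T(h,t)A_1(w^*(t))=\sum_{j=1}^{m+1}W_j(h)\frac{(h-t)^{j-1}}{(j-1)!}+\cO(h^{m+1}).
\]
Substitute this expansion, use~\eqref{eq:z}, and add~\eqref{eq:jumps} with $\tau=1$. The left side of~\eqref{eq:error} minus $\sum_{j\le m}W_jz_j(h)$ is then $h^{2m+3}$ times the right side of~\eqref{eq:S0}, up to $\cO(h^{2m+4})$. This difference is smooth in $(v,h)$, so its quotient $S$ by $h^{2m+3}$ is smooth.
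\end{proof}

\subsection{Order and structure of the model}

\begin{theorem} \label{thm:main}
Let Assumptions~\ref{ass:rank} and~\ref{ass:convex} hold. Let $m\ge0$, and let $\psi_h$ be a method of order $s\ge2m+1$ for~\eqref{eq:ext}. Take $\theta=\theta_m$ and put
\[
 \bs=\min(s,\,2m+4).
\]
\begin{romannum}
\item For each compact set of pairs $(x,u)\in\LG\times\RE^d$ and each sufficiently large $C$, there is $h_0>0$ such that~\eqref{eq:method} has exactly one $C$-admissible solution for $0<|h|\le h_0$. This defines a method $\Psi_h$ that preserves the constraints $g=0$, $f=0$ and has order $\bs$.
\item If $\psi_h$ is symmetric, so is $\Psi_h$.
\item If $\psi_h$ is symplectic for $u=0$, then $\Psi_h$ is exact symplectic for $u=0$. In that case, for every $N\ge\bs$, the map $\Psi_h$ agrees up to $\cO(h^{N+1})$ with the time-$h$ flow of a controlled vector field $\tilde X$, polynomial in $h$, that is port-Hamiltonian in the following sense. There are functions $\tilde H(x)$ and $\tilde y(x,u)$, defined for all $x\in\LG$, such that $\tilde X|_{u=0}$ is the Hamiltonian vector field of $\tilde H$ and
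\begin{equation} \label{eq:mod}
 \tilde X\tilde H=u\cdot\tilde y,\qquad \tilde H=H+\cO(h^{\bs}),\qquad \tilde y=y+\cO(h^{\bs}).
\end{equation}
\end{romannum}
Without correctors, that is, for $\theta=0$, the same statements hold with $\bs=\min(s,2m+2)$.
\end{theorem}

For $m=0$ and $\theta=0$ this is the theorem of~\cite{cmgh}, with its formal modified vector field replaced by truncations of arbitrary length. For $m=0$ and $\theta=1/6$, it shows that~\eqref{eq:four} has order $\min(s,4)$ for every consistent $\psi_h$. For $m=\max(0,\lceil s/2\rceil-2)$ and $\theta=\theta_m$, it gives $\bs=s$.

\begin{proof}
Let $\theta\in\{0,\theta_m\}$. A superscript $\ex$ refers to the case in which $\psi_h$ is the exact flow of~\eqref{eq:ext}.

\emph{Step 1: solvability.} With the scaling~\eqref{eq:scale}, write $(x^+,z^+,\ell')=\psi_h(x^-,0,\ell)$. The last impulse does not change $g$, so $v$ must be a zero of
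\[
 \cR(v,h)=\Big(h^{-m-2}g\big(\chi_{-\theta h}(x^+)\big),\ \big(h^{-m-2-j}z_j^+\big)_{j=1}^m\Big).
\]
By Lemmas~\ref{lem:chi} and~\ref{lem:flight}(i) and by~\eqref{eq:z}, $\cR^\ex$ is smooth at $h=0$, with
\[
 \cR^\ex(v,0)=\Big(\delta_0(1)-\theta\delta_0'(1),\ \Big(\int_0^1\frac{(1-\tau)^{j-1}}{(j-1)!}\,\delta_0\,\rd\tau\Big)_{j=1}^m\Big).
\]
This is an affine map of $\RE^{(m+1)k}$ into itself. Its linear part is obtained by setting $c=0$ in~\eqref{eq:delta0}. If $v$ is in the kernel, the corresponding polynomial has degree at most $m+1$ and satisfies~\eqref{eq:bvp}. It vanishes by Lemma~\ref{lem:leg}, and then $v=0$ by~\eqref{eq:delta0}. Thus $\cR^\ex(\cdot,0)$ is invertible.

A general $\psi_h$ differs from the exact flow by $h^{s+1}$ times a smooth map. The largest power of $h$ divided out in $\cR$ is $2m+2$. Hence
\begin{equation} \label{eq:Rdiff}
 \cR(v,h)=\cR^\ex(v,h)+h^{s-2m-1}\Delta(x^-,\ell,h)
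\end{equation}
with $\Delta$ smooth. The exponent is nonnegative, and at $h=0$ the point $(x^-,\ell)=(x,\ell^*(x))$ does not depend on $v$. So $\cR(\cdot,0)$ is affine, with the same invertible linear part.

The implicit function theorem gives smooth zeros $v(h)$ and $v^\ex(h)$ of $\cR$ and $\cR^\ex$. On any fixed ball, these two maps converge in $C^1$ to invertible affine maps as $h\to0$. For small $|h|$ they are therefore injective there, with uniformly Lipschitz inverses. The zeros are thus unique in the ball, and~\eqref{eq:Rdiff} gives
\begin{equation} \label{eq:vdiff}
 v(h)-v^\ex(h)=\cO(h^{s-2m-1}).
\end{equation}
At the point $\chi_{-\theta h}(x^+)$ we now have $g=0$ and $f=\cO(h^{m+1})$. The derivative of $f\circ\Phi_\mu$ with respect to $\mu$ is $-B$ at the image point. So a unique small $\mu$ gives $f(x')=0$, and this $\mu$ is smooth and $\cO(h^{m+1})$. This proves existence, uniqueness and smoothness.

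\emph{Step 2: reduction to the exact free flow.} Apply~\eqref{eq:error} with $v=v(h)$. Since $z^+=0$, we have $z(h)=\cO(h^{s+1})$. Also $x^+=x(h)+\cO(h^{s+1})$, and $\Phi_\mu$ does not change $w$. Hence
\[
 w(\Psi_h(x))-w(\phi_h(x))=h^{2m+3}S(v(h),h)+\cO(h^{s+1}).
\]
For the exact flow, the same identity holds without remainder:
\begin{equation} \label{eq:exacterr}
 w(\Psi^\ex_h(x))-w(\phi_h(x))=h^{2m+3}S(v^\ex(h),h).
\end{equation}
By~\eqref{eq:vdiff}, the two terms containing $S$ differ by $\cO(h^{s+2})$. As $w$ is a chart on $\LG$,
\begin{equation} \label{eq:compare}
 \Psi_h=\Psi_h^\ex+\cO(h^{s+1}).
\end{equation}
In particular, $\Psi_h$ has order $\min(s,2m+2)$. This proves (i) for $\theta=0$.

\emph{Step 3: symmetry.} Let $\psi_h$ be symmetric. Inverting each line of~\eqref{eq:method} shows that the multipliers $(-\mu,\ell',-\nu)$ solve the equations with initial state $x'$ and step $-h$, and that they lead to $x$. We must check that they are admissible.

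For $i<m$, the $i$th derivative of $\ell_1(t)-\lambda^*(t)$ at $t=0$ is $\cO(h^{m-i})$, and the $m$th derivative is bounded. Taylor's formula gives $\ell_j(h)-\ell_j^*(\phi_h(x))=\cO(h^{m+1-j})$. Moreover, $\ell'=\ell(h)+\cO(h^{s+1})$ and $x'=\phi_h(x)+\cO(h^{m+1})$. Hence $\ell_j'-\ell_j^*(x')=\cO(h^{m+1-j})$. The uniqueness in Step~1, with a larger $C$ if necessary, gives $\Psi_{-h}(x')=x$. This proves (ii).

\emph{Step 4: the gain of two orders.} Let $\theta=\theta_m$. For $v=v^\ex(0)$, the polynomial $\delta_0$ has degree at most $m+2$ and satisfies~\eqref{eq:bvp}. By Lemma~\ref{lem:leg}, $\delta_0=\gamma P_{m+2}$. The first term of~\eqref{eq:S0} vanishes by orthogonality, and the others cancel by~\eqref{eq:cancel}. Thus $S(v^\ex(0),0)=0$. In the chart $w$, \eqref{eq:exacterr} becomes
\[
 \Psi_h^\ex(x)=\phi_h(x)+h^{2m+4}E(x)+\cO(h^{2m+5})
\]
with $E$ smooth. The method $\Psi_h^\ex$ is symmetric by Step~3, so
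\[
 x=\Psi_{-h}^\ex(\Psi_h^\ex(x))=x+2h^{2m+4}E(x)+\cO(h^{2m+5}).
\]
Therefore $E=0$. Together with~\eqref{eq:compare}, this proves (i), whether or not $\psi_h$ is symmetric.

\emph{Step 5: the port-Hamiltonian structure.} Let $u=0$, and let $x$ run through a closed curve in $\LG$. All quantities in~\eqref{eq:method} then run through closed curves. The impulses change $p\cdot\rd r$ by $-\nu\cdot\rd g$ and $-\mu\cdot\rd g$, which vanish because the impulses act where $g=0$. The correctors preserve $\oint p\cdot\rd r$ by Lemma~\ref{lem:chi}. The map $\psi_h$ is symplectic on a large ball, so it preserves $\oint(p\cdot\rd r+\ell\cdot\rd z)$, and $z=0$ before and after it. Hence $\Psi_h$ is exact symplectic.

What remains is the usual induction of backward error analysis~\cite{bg,hairer03,hlw}, with $u$ as a parameter. Start with $X^{[\bs]}=X_{H,u,g}$. Suppose that the time-$h$ flow of $X^{[j]}$ agrees with $\Psi_h$ up to $\cO(h^{j+1})$, and that $X^{[j]}$ is Hamiltonian for $u=0$. Both maps are the identity at $h=0$. The coefficient of $h^{j+1}$ in $\Psi_h$ minus this flow is therefore a globally defined vector field $X_j$ on $\LG$, smooth in $u$. The time-$h$ flow of $X^{[j+1]}=X^{[j]}+h^jX_j$ agrees with $\Psi_h$ up to $\cO(h^{j+2})$.

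For $u=0$, both $\Psi_h$ and the flow of $X^{[j]}$ preserve $\oint p\cdot\rd r$. Comparing the coefficients of $h^{j+1}$ and using Cartan's formula, we find that $\omega(X_j,\cdot)$ has zero integral along every closed curve. Hence $X_j|_{u=0}$ has a global Hamiltonian $H_j$, which completes the induction.

Put $\tilde X=X^{[N]}$ and $\tilde H=H+\sum_{j=\bs}^{N-1}h^jH_j$. As in~\cite{cmgh}, write
\[
 \tilde X=\tilde X|_{u=0}+\sum_lu_lZ^l,\qquad Z^l=\int_0^1\frac{\partial\tilde X}{\partial u_l}(x,\tau u)\,\rd\tau ,
\]
and set $\tilde y^l=Z^l\tilde H$. Then $\tilde X\tilde H=u\cdot\tilde y$. Since $X_{H,u,g}$ is affine in $u$, \eqref{eq:power} gives $\tilde y=y$ at $h=0$. All other terms of $\tilde X$ and $\tilde H$ contain the factor $h^{\bs}$, and~\eqref{eq:mod} follows.
\end{proof}

\begin{remark}
If $H=H_0(p)+V(r)$, the extended system splits into two explicitly solvable parts. One is generated by $H_0+\sum_{j\ge2}\ell_j\cdot z_{j-1}$. The other is generated by $V+\ell_1\cdot g$ together with the input force. Explicit splitting methods can thus serve as $\psi_h$. The price of the two extra orders is the corrector, which needs second derivatives of $g$ and is implicit in general. As with~\eqref{eq:old}, an iterative solution of the constraint equations evaluates the step several times. We make no claim about running times.
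\end{remark}

The storage function $\tilde H$ does not depend on $u$. The energy balance can therefore be summed along an input sequence that changes arbitrarily from one sample to the next.

\begin{corollary}
Under the hypotheses of Theorem~\ref{thm:main}(iii), let $x_{\alpha+1}=\Psi_h(x_\alpha,u_\alpha)$, and suppose that the pairs $(x_\alpha,u_\alpha)$ stay in a fixed compact set. For every $N\ge\bs$ there is $C_N$ such that, for small $h>0$ and all $J$,
\begin{multline*}
 \Big|H(x_J)-H(x_0)-\sum_{\alpha<J}u_\alpha\cdot\int_0^hy(\phi_t(x_\alpha,u_\alpha))\,\rd t\Big|\\
 \le C_N\Big(h^{\bs}\Big(1+h\sum_{\alpha<J}|u_\alpha|\Big)+Jh^{N+1}\Big).
\end{multline*}
\end{corollary}

\begin{proof}
Up to $\cO(h^{N+1})$, the increment $\tilde H(x_{\alpha+1})-\tilde H(x_\alpha)$ is the integral of $u_\alpha\cdot\tilde y$ along the flow of $\tilde X$. Replacing $\tilde y$ by $y$ and this flow by $\phi_t$ changes the integral by $\cO(|u_\alpha|h^{\bs+1})$. Sum over $\alpha$ and use $\tilde H=H+\cO(h^{\bs})$ at both ends.
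\end{proof}

\subsection{Order barriers}

One might hope to gain further orders from a better corrector. This is impossible as long as the corrector leaves the points of $\LG$ where they are.

\begin{theorem} \label{thm:sharp}
For each $m\ge0$ there is a system satisfying Assumptions~\ref{ass:rank} and~\ref{ass:convex}, with $u=0$, that has the following property. Let $\psi_h$ be the exact flow of~\eqref{eq:ext}. Replace the two correctors in~\eqref{eq:method} by any maps that fix $\LG$ pointwise and for which admissible solutions are unique, as in Theorem~\ref{thm:main}(i). Then the resulting method does not have order $2m+5$.
\end{theorem}

\begin{proof}
We construct a step that needs no impulses and has an error of size $h^{2m+5}$. Take $n=3$, $g=r_3$ and
\[
 H=\tfrac12|p|^2-r_3F(r_1,r_2),\qquad F=r_1^{m+2}+r_2r_1^m .
\]
The constrained motion is uniform, and $\lambda=F$. Start the extended system at $r=(ha,h^2b,0)$, $p=(1,0,0)$, $z=0$, with $\ell_1(\tau h)=h^{m+2}\pi(\tau)$ for a polynomial $\pi$ of degree less than $m$. Put $t=\tau h$ and $r=(h\eta_1,h^2\eta_2,h^{m+4}\eta_3)$. The equations become
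\[
 \eta_1''=h^{2m+6}\eta_3\,\partial_1F(\eta_1,\eta_2),\qquad
 \eta_2''=h^{2m+4}\eta_3\eta_1^m,\qquad
 \eta_3''=F(\eta_1,\eta_2)-\pi ,
\]
with $\eta(0)=(a,b,0)$ and $\eta'(0)=(1,0,0)$.

Integration by parts shows that the $m+2$ conditions $x(h)\in\LG$, $z(h)=0$ hold exactly when $\eta_3''$ is orthogonal on $[0,1]$ to all polynomials of degree at most $m+1$. At $h=0$,
\[
 \eta_3''=(\tau+a)^{m+2}+b(\tau+a)^m-\pi(\tau).
\]
The map from $(a,b,\pi)$ to this polynomial is a triangular diffeomorphism onto the monic polynomials of degree $m+2$. So the conditions have a nondegenerate solution at $h=0$, for which $\eta_3''$ is the monic multiple $\hat P$ of $P_{m+2}$. By the implicit function theorem, it continues smoothly to small $h$.

For this solution, both $\ell_j$ and $\ell_j^*$ are $\cO(h^{m+3-j})$. With $\nu=\mu=0$ it is therefore the admissible solution of~\eqref{eq:method}, whatever the correctors are. The constrained motion has $p_2\equiv0$, whereas the method returns
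\[
 p_2=h\eta_2'(1)=h^{2m+5}\int_0^1\eta_3\eta_1^m\,\rd\tau .
\]
At $h=0$, two integrations by parts turn the integral into
\[
 \frac1{(m+1)(m+2)}\int_0^1\hat P(\tau)(\tau+a)^{m+2}\,\rd\tau=\frac1{(m+1)(m+2)}\int_0^1\hat P^2\,\rd\tau>0 .
\]
The initial states stay in a compact set, so the local error is not $\cO(h^{2m+6})$.
\end{proof}

One might instead try to avoid the extended system by using several free steps. We show that forward steps cannot lead beyond order four if, as in~\eqref{eq:four}, the potential enters only through them. It is enough to consider
\[
 n=2,\qquad g=r_2,\qquad H=\tfrac12|p|^2+V(r),\qquad u=0 .
\]

\begin{definition} \label{def:forward}
A \emph{forward symplectic scheme} consists of numbers $c_1,\dots,c_J>0$ and, for each small $h>0$, a submanifold $\Sigma_h$ of $\LG\times(T^*\RE^n)^{2J}\times\LG$, all independent of $V$. Writing its points as $(x,x_1^-,x_1^+,\dots,x_J^-,x_J^+,x')$, and marking the pull-backs of $\omega$ accordingly, we require
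\begin{equation} \label{eq:wiring}
 \omega'-\omega=\sum_i(\omega_i^+-\omega_i^-)\quad\text{on }\Sigma_h .
\end{equation}
A \emph{step} from $x$ to $x'$ is a point of $\Sigma_h$ at which each $x_i^+$ is the image of $x_i^-$ under the time-$c_ih$ flow of $D_H$. For a family of potentials $V_\epsilon$, a choice of steps is \emph{regular} if it is smooth in $(x,\epsilon,h)$ up to $h=0$, where all its components equal $x$.
\end{definition}

Condition~\eqref{eq:wiring} makes the scheme symplectic for every $V$. It allows jumps in both positions and momenta, coupled implicitly across all the free steps. With exact $\psi_h$, the methods~\eqref{eq:old} and~\eqref{eq:four} are of this type, since for them $\omega_1^-=\omega$ and $\omega_1^+=\omega'$. So are their compositions with positive step sizes.

\begin{theorem} \label{thm:forward}
Let $V_\epsilon=r_2+\epsilon r_1r_2^2$. No regular choice of steps of a forward symplectic scheme has order five for all $\epsilon$ near zero.
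\end{theorem}

\begin{proof}
Fix $h$ and regard the step as a function of $(x,\epsilon)$. Let $F_i=\int r_1r_2^2\,\rd t$, taken along the $i$th free trajectory. The differential of the action $\int(p\cdot\dot r-H)\,\rd t$ of that trajectory is
\[
 (p\cdot\rd r)_i^+-(p\cdot\rd r)_i^--F_i\,\rd\epsilon .
\]
This form is closed, so $\omega_i^+-\omega_i^-=\rd\epsilon\wedge\rd F_i$. Put $F=\sum_iF_i$, and let $q$ be the first position coordinate of $x$. Evaluating~\eqref{eq:wiring} on $(\partial_\epsilon,\partial_q)$ gives
\[
 \partial_qF=\omega(\partial_\epsilon x',\partial_qx').
\]
The constrained flow does not depend on $\epsilon$. Order five and regularity would thus imply $\partial_\epsilon x'=\cO(h^6)$, and hence $\partial_qF=\cO(h^6)$.

Now set $\epsilon=0$. Every free trajectory satisfies $\ddot r_2=-1$. The least value of $\int_0^1P^2\,\rd\tau$ over monic quadratics $P$ is $1/180$, so
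\[
 \int_0^{c_ih}r_2^2\,\rd t\ge\frac{(c_ih)^5}{720}.
\]
Take the initial states with $p=0$ and $q=\pm1$. For small $h$, regularity gives $\pm r_1\ge1/2$ along all the free trajectories, so $\pm F\ge(c_1h)^5/1440$. This contradicts $\partial_qF=\cO(h^6)$ on the segment joining the two states.
\end{proof}

Theorem~\ref{thm:forward} resembles the order-four barrier for force-gradient splitting with positive coefficients~\cite{chin05,ahk}. That barrier concerns unconstrained problems and products of prescribed exponentials, whereas here the connection between the free steps is any relation satisfying~\eqref{eq:wiring}.

\subsection*{Example: A planar pendulum (continued)}

For constant $u$, the unconstrained equations of the pendulum are affine in $(r,p)$, so $\psi_h$ can be taken to be exact. The model~\eqref{eq:four} then has order four. For $m=1$, the multiplier $\ell_1$ is constant during the step and the equations for $(r,p)$ are still affine, while $z_1$ is the integral of a quadratic function of their solution. With $\theta=1/12$ we obtain order six. Both statements also apply to the double pendulum of~\cite{cmgh}, whose constraints are quadratic and whose potential and input matrix are linear in $r$.

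The effect of the corrector can be seen in closed form for $\bar g=0$, $u=0$ and $m=0$, with $\chi_t$ the flow of $D_K$. Every map in~\eqref{eq:method} preserves the angular momentum $L$, and the true motion turns through the angle $hL$ in one period. Look for a free step along a chord whose ends have the same radius $\varrho$ and subtend an angle $\beta$. Then $hL=\varrho^2\sin\beta$, and the radial momenta at the two ends are $\mp\varrho(1-\cos\beta)/h$. Both correctors lead to the condition $\varrho=1+\theta\varrho(1-\cos\beta)$. Hence
\[
 hL=\frac{\sin\beta}{\big(1-\theta(1-\cos\beta)\big)^2}=\beta+\Big(\theta-\frac16\Big)\beta^3+\cO(\beta^5).
\]
Solving for the computed angle gives
\begin{align*}
 \beta&=hL+\tfrac16(hL)^3+\cO(h^5)&&\text{for the model~\eqref{eq:old}},\\
 \beta&=hL+\tfrac1{80}(hL)^5+\cO(h^7)&&\text{for the model~\eqref{eq:four}}.
\end{align*}
The uncorrected chord lies inside the circle. The corrector moves it outward until the mean constraint violation vanishes to leading order.

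\section{Conclusions}

One unconstrained step is enough for a structure-preserving sampled-data model of order four. The second-order error of the classical splitting is removed by a corrector that depends only on the kinetic energy and the constraints. Each integrator of the constraint violation adds two more orders, up to the order of the free step, and the modified storage and output functions improve accordingly. The orders obtained are optimal within the classes of Theorems~\ref{thm:sharp} and~\ref{thm:forward}.

The results are asymptotic in the sampling period. In particular, the PH structure holds up to a remainder of arbitrarily high order, and convergence of the modified vector field is not asserted.

\begin{thebibliography}{99}

\bibitem{abfi} P.~Amodio, L.~Brugnano, G.~Frasca-Caccia, and F.~Iavernaro, \emph{Arbitrarily high-order energy-conserving methods for Hamiltonian problems with quadratic holonomic constraints}, arXiv:2203.03275, 2022.

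\bibitem{andersen} H.~C. Andersen, \emph{Rattle: A ``velocity'' version of the Shake algorithm for molecular dynamics calculations}, J. Comput. Phys., 52 (1983), pp.~24--34.

\bibitem{ahk} W.~Auzinger, H.~Hofst\"atter, and O.~Koch, \emph{Non-existence of generalized splitting methods with positive coefficients of order higher than four}, arXiv:1905.05492, 2019.

\bibitem{bg} G.~Benettin and A.~Giorgilli, \emph{On the Hamiltonian interpolation of near-to-the-identity symplectic mappings with application to symplectic integration algorithms}, J. Statist. Phys., 74 (1994), pp.~1117--1143.

\bibitem{bgiw} L.~Brugnano, G.~Gurioli, F.~Iavernaro, and E.~B. Weinm\"uller, \emph{Line integral solution of Hamiltonian systems with holonomic constraints}, arXiv:1704.08128, 2017.

\bibitem{cmgh} F.~Casta\~nos, H.~Michalska, D.~Gromov, and V.~Hayward, \emph{Discrete-time models for implicit port-Hamiltonian systems}, arXiv:1501.05097, 2015.

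\bibitem{chv} P.~Chartier, E.~Hairer, and G.~Vilmart, \emph{Numerical integrators based on modified differential equations}, Math. Comp., 76 (2007), pp.~1941--1953.

\bibitem{chin97} S.~A. Chin, \emph{Symplectic integrators from composite operator factorizations}, Phys. Lett. A, 226 (1997), pp.~344--348.

\bibitem{chin05} S.~A. Chin, \emph{Structure of positive decompositions of exponential operators}, Phys. Rev. E, 71 (2005), 016703.

\bibitem{chl} P.~Console, E.~Hairer, and C.~Lubich, \emph{Symmetric multistep methods for constrained Hamiltonian systems}, Numer. Math., 124 (2013), pp.~517--539.

\bibitem{dlt} G.~De La Torre and T.~Murphey, \emph{Surrogate Lagrangians for variational integrators: High order convergence with low order schemes}, arXiv:1709.03883, 2017.

\bibitem{hairer03} E.~Hairer, \emph{Global modified Hamiltonian for constrained symplectic integrators}, Numer. Math., 95 (2003), pp.~325--336.

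\bibitem{hlw} E.~Hairer, C.~Lubich, and G.~Wanner, \emph{Geometric Numerical Integration}, 2nd ed., Springer, Berlin, 2006.

\bibitem{jay96} L.~O. Jay, \emph{Symplectic partitioned Runge--Kutta methods for constrained Hamiltonian systems}, SIAM J. Numer. Anal., 33 (1996), pp.~368--387.

\bibitem{jay07} L.~O. Jay, \emph{Specialized partitioned additive Runge--Kutta methods for systems of overdetermined DAEs with holonomic constraints}, SIAM J. Numer. Anal., 45 (2007), pp.~1814--1842.

\bibitem{kbs} P.~L. Kinon, P.~Betsch, and S.~Schneider, \emph{Structure-preserving integrators based on a new variational principle for constrained mechanical systems}, Nonlinear Dyn., 2023, doi:10.1007/s11071-023-08522-7.

\bibitem{kl} P.~Kotyczka and L.~Lef\`evre, \emph{Discrete-time port-Hamiltonian systems: A definition based on symplectic integration}, arXiv:1811.07852, 2018.

\bibitem{lkb} L.~Latussek, P.~L. Kinon, and P.~Betsch, \emph{Port-Hamiltonian multibody dynamics: Lagrangian formulation, consistent interconnection, structure-preserving simulation and index-reduction}, arXiv:2603.12841, 2026.

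\bibitem{lr} B.~Leimkuhler and S.~Reich, \emph{Symplectic integration of constrained Hamiltonian systems}, Math. Comp., 63 (1994), pp.~589--605.

\bibitem{ls} B.~Leimkuhler and R.~D. Skeel, \emph{Symplectic numerical integrators in constrained Hamiltonian systems}, J. Comput. Phys., 112 (1994), pp.~117--125.

\bibitem{mmvw} R.~I. McLachlan, K.~Modin, O.~Verdier, and M.~Wilkins, \emph{Geometric generalisations of SHAKE and RATTLE}, Found. Comput. Math., 14 (2014), pp.~339--370.

\bibitem{monch} M.~M\"onch, N.~Marheineke, A.~Bartel, K.~Sch\"afers, and M.~G\"unther, \emph{Energy-consistent splitting and decomposition approaches for coupled port-Hamiltonian ODEs}, arXiv:2609.04884, 2026.

\bibitem{patrick} G.~W. Patrick, R.~J. Spiteri, W.~Zhang, and C.~Cuell, \emph{On converting any one-step method to a variational integrator of the same order}, arXiv:0903.0907, 2009.

\bibitem{reich} S.~Reich, \emph{Symplectic integration of constrained Hamiltonian systems by composition methods}, SIAM J. Numer. Anal., 33 (1996), pp.~475--491.

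\bibitem{suzuki} M.~Suzuki, \emph{New scheme of hybrid exponential product formulas with applications to quantum Monte-Carlo simulations}, in Computer Simulation Studies in Condensed-Matter Physics VIII, Springer, Berlin, 1995, pp.~169--174.

\bibitem{wol} T.~Wenger, S.~Ober-Bl\"obaum, and S.~Leyendecker, \emph{Construction and analysis of higher order variational integrators for dynamical systems with holonomic constraints}, Adv. Comput. Math., 43 (2017), pp.~1163--1195.

\bibitem{yoshida} H.~Yoshida, \emph{Construction of higher order symplectic integrators}, Phys. Lett. A, 150 (1990), pp.~262--268.

\end{thebibliography}

\end{document}
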